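# How Far Is Input-Dependent Smoothing from Gaussian Smoothing? A Tight $\sqrt{d/\log d}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider all input-dependent smoothing distributions on $\mathbb R^d$ with the strong Lipschitz property of Gaussian randomized smoothing (RS): $\Phi^{-1}\circ\overline g$ is Lipschitz for every base classifier $g$. We ask whether every such distribution is Gaussian smoothing in disguise, that is, whether it can be reproduced by adding Gaussian noise to adaptively chosen Lipschitz features. We determine the price of doing so. At total variation error $d^{-\beta}$, for any fixed $\beta\ge1$, the worst-case loss in the Lipschitz constant is $\Theta(\sqrt{d/\log d})$. Two rounds of Gaussian noise always attain this loss, and an explicit example shows that no number of rounds does better. A simple zero-mean noise remains polynomially expensive to imitate even at error $0.99$. Input-dependent noise can therefore carry the full Gaussian certificate while lying far outside Gaussian smoothing. In the language of privacy, Gaussian mechanisms are not complete for Gaussian differential privacy.

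## 1 Introduction

Randomized smoothing certifies a classifier by averaging it over Gaussian noise [1, 2]. The certificate rests on one fact: for every smoothed score $\overline g_i$, the function $\Phi^{-1}\circ\overline g_i$ is Lipschitz [3, 4]. Bergstrom, Sager, and Anderson [5] call this the strong Lipschitz property. They prove it, on a truncated range of scores, when a Lipschitz network chooses the noise level, and they propose extending it to richer input-dependent distributions.

This program raises a basic question. *Which smoothing distributions have the strong Lipschitz property, and are any of them really new?* There is a general recipe for obtaining the property. One computes Lipschitz features of the input, adds standard Gaussian noise, chooses further features from the results, and repeats. The model of [5] can be approximated by this recipe with a constant of the same order as theirs (Proposition 2). If the same held for every distribution, the design of input-dependent noise would reduce to the design of Lipschitz networks.

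We show that this reduction fails, and we find the exact order of the failure.

### 1.1 Related Works

Súkeník et al. [6] show that an input-dependent Gaussian standard deviation must vary slowly in high dimension. Sun et al. [7] certify locally constant standard deviations. Lyu et al. [8] certify adaptive sequences of Gaussian measurements. Like [5], these works analyze particular constructions, rather than all distributions that admit the certificate.

The strong Lipschitz property is a metric form of Gaussian differential privacy (GDP) [9]. The recipe above is fully adaptive composition of Gaussian mechanisms [10, 11]. The closest question that we know is due to Steinke [12], who asked whether Gaussian mechanisms suffice for optimal private selection. Leeman and Manurangsi [13] showed that they nearly do. Evidence for a general positive answer also comes from van Handel's form [14] of Talagrand's comparison theorem: every centered subgaussian vector is dominated in convex order by a constant multiple of a Gaussian. Our lower bounds compare many inputs at once, and find an obstruction in second derivatives.

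Several of our ingredients are known. Rejection sampling has been used to simulate private channels [15], and random projections are known to provide privacy [16]. We also use chaining, Kirszbraun's theorem [17], Tropp's matrix martingale bound [18], the Maurey–Pisier rotation argument, and Pisier's $K$-convexity estimate [19].

### 1.2 Contributions

1. We prove that every strongly $1$-Lipschitz smoothing distribution is reproduced, to inverse-polynomial error, by two rounds of Gaussian noise with constant $O(\sqrt{d/\log d})$.
2. We prove a matching lower bound against arbitrary Lipschitz features, arbitrary internal randomness, and any number of adaptive rounds.
3. We give a zero-mean noise that costs $\Omega((d/\log d)^{1/4})$ to imitate at any fixed error below one. For two-stage schemes, which include our universal construction, it costs $\Omega(\sqrt d/\log^2d)$.
4. We show that the price is only logarithmic in the number of classes, and that an unbounded gap persists for standard differential privacy.

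All proofs appear in Appendix A.

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. The standard normal density and distribution function are $\phi$ and $\Phi$, and $I=\phi\circ\Phi^{-1}$. The letters $G$ and $Z$ denote standard Gaussian vectors. Total variation distance is $\mathrm{TV}$. The constants $c,C>0$ are universal and may change between occurrences. We set $\kappa_d=\sqrt{2\log(2ed)}$.

### 2.2 Problem Statement

A *smoothing kernel* $K$ assigns to each $x\in\mathbb R^d$ a distribution $K_x$ on a standard Borel space $\Omega$. A base classifier $g\colon\Omega\to[0,1]^n$ has smoothed scores $\overline g(x)=\int g\,dK_x$. In [5], $K_x=\mathcal N(x,\sigma^2(x)I_d)$.

We call $K$ *strongly $L$-Lipschitz* if, for all measurable $A$ and all $x,x'$,
$$K_{x'}(A)\le\Phi\big(\Phi^{-1}(K_x(A))+L|x-x'|\big).\tag{1}$$
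The right side is concave in $K_x(A)$, so (1) extends to $[0,1]$-valued scores. As in [4, 5], the top class $y$, with runner-up $y'$, then has certified radius
$$\frac1{2L}\big(\Phi^{-1}(\overline g_y(x))-\Phi^{-1}(\overline g_{y'}(x))\big).$$

A *Gaussian scheme with constant $L$* draws a seed $U$, independent of $x$, and makes finitely many scalar queries
$$Y_t=F_t(x;U,Y_1,\dots,Y_{t-1})+Z_t,\qquad Z_t\ \text{i.i.d.}\ \mathcal N(0,1).$$
It outputs a measurable function of the transcript $h=(U,Y_1,Y_2,\dots)$. The features $F_t$ are arbitrary measurable functions, subject to
$$\sum_t\big(F_t(x;h)-F_t(x';h)\big)^2\le L^2|x-x'|^2\qquad\text{for all }h,x,x'.\tag{2}$$
We usually suppress $h$. A *round* is a batch of queries chosen before any of their answers are seen. A scheme is *two-stage* if all queries before its last round are affine in $x$.

Standard RS, denoised smoothing, noise added after a Lipschitz encoder, and the adaptive masks of [8] are all two-stage schemes.

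**Theorem 1** ([9, 10, 11]; see also [8]). *The output of a Gaussian scheme with constant $L$ is a strongly $L$-Lipschitz kernel.*

We seek the converse. Let $L^*(K,\delta)$ be the infimum of the constants of Gaussian schemes whose output laws $Q_x$ satisfy $\sup_x\mathrm{TV}(Q_x,K_x)\le\delta$. Define
$$L^*(d,\delta)=\sup\{L^*(K,\delta):K\text{ is strongly $1$-Lipschitz on }\mathbb R^d\}.$$
By rescaling the input, this is the worst-case factor lost in the certified Lipschitz constant when a kernel is replaced by Gaussian smoothing. The naive method of evaluating $K$ at a noisy copy of $x$ gives only $L^*(d,\delta)\le\sqrt d/\delta$.

## 3 Theoretical Analysis of the Price of Gaussian Smoothing

We begin with three lemmas. The first says that the log-likelihoods of a strongly Lipschitz kernel have subgaussian increments. By (1), all $K_x$ have the same null sets, so they have positive densities $k_x$ with respect to $K_0$.

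**Lemma 1.** *Let $K$ be strongly $1$-Lipschitz and let $r=|x-x'|>0$. For all $y\in\mathbb R^d$ and $s\ge0$,*
$$K_y\Big(\log\frac{k_x}{k_{x'}}>r\,(1+r+|x-y|+s)\Big)\le\Phi(-s).$$

The second lemma is special to Gaussian schemes. Maximizing the Hessian of their noise over all directions costs $\sqrt{\log d}$, whereas a union bound over directions would cost $\sqrt d$.

**Lemma 2.** *For a Gaussian scheme with constant $L$ and for $\sigma>0$, let $H_t(x)=\nabla^2_x\,\mathbb E_GF_t(x+\sigma G)$. Then $\sum_tH_t(x)^2\preceq(L/\sigma)^2I_d$ for every transcript. When the scheme runs on input $x$,*
$$\Big(\mathbb E\Big\|\sum_tZ_tH_t(x)\Big\|^2\Big)^{1/2}\le\frac{\kappa_dL}{\sigma}.$$

The third lemma linearizes a scheme around one input.

**Lemma 3.** *Run a Gaussian scheme on input $x_0$, and put $D_t=F_t(x)-F_t(x_0)$. Suppose that $\sum_tD_t^2\le r^2$ for every transcript. Let $W_x$ be the likelihood ratio of the transcript at $x$ to that at $x_0$. Then*
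$$\mathbb EW_x^2\le e^{r^2},\qquad\mathbb E\Big(W_x-1-\sum_tD_tZ_t\Big)^2\le6r^4e^{2r^2}.$$

Our first main result is a universal construction.

**Theorem 2.** *Fix $\beta\ge1$ and let $d$ be sufficiently large. Every strongly $1$-Lipschitz kernel on $\mathbb R^d$ is reproduced to error $d^{-\beta}$ by a two-round, two-stage Gaussian scheme with constant at most $160\sqrt{\beta d/\log d}$.*

The first round locates $x$ to within distance of order $\sqrt{\log d}$. The second performs rejection sampling, accepting a candidate when a Gaussian answer falls far in its tail. Tail probabilities are sensitive to small shifts, and this saves the factor $\sqrt{\log d}$.

For the lower bounds, let $\psi(s)=\frac12\min\{|s|,1\}$ and define two kernels.

- $K^{\rm ReLU}_x$ gives the pair $(\theta,b)\in\{\pm1\}^d\times\{\pm1\}$ probability $2^{-d-1}\big(1+b\,\psi(\theta^\top x)\big)$. These probabilities are computed by a ReLU network with one hidden layer.
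- $K^{\rm proj}_x$ is the law of $(\theta^\top x+\xi)\,\theta\in\mathbb R^d$, where $\theta$ is uniform on $\{\pm1\}^d$ and $\xi$ is an independent standard Laplace variable. Its mean is $x$, so it adds zero-mean input-dependent noise.

**Proposition 1.** *Both kernels are strongly $3$-Lipschitz in every dimension.*

**Theorem 3.** *For all sufficiently large $d$, it holds that $L^*(K^{\rm ReLU},1/d)\ge c\sqrt{d/\log d}$.*

Together, these three statements give the tight law.

**Corollary 1.** *For every fixed $\beta\ge1$,*
$$L^*(d,d^{-\beta})=\Theta\big(\sqrt{d/\log d}\big).$$

The separation also holds at large error, where it takes the form of a concrete task. A sample $v$ from $K_x^{\rm proj}$ determines the hyperplane $\{z:v^\top z=|v|^2/d\}$, whose distance from $x$ is $|\xi|/\sqrt d$. A Gaussian scheme with a comparable constant cannot find a hyperplane this close to its input, even if it chooses the normal after seeing every answer.

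**Theorem 4.** *Let $d$ be sufficiently large, let $\varepsilon\in(0,1)$, and let $w>0$. If a Gaussian scheme with constant $L>0$ outputs a hyperplane $\Pi$, then*
$$\inf_x\mathbb P\big(\operatorname{dist}(x,\Pi)\le w\big)\le\varepsilon+CwL\cdot\begin{cases}\varepsilon^{-1/2}(d\log d)^{1/4}&\text{in general},\\ \log^2(d/\varepsilon)&\text{if the scheme is two-stage}.\end{cases}$$
*Consequently, for each fixed $\delta<1$, there is $c_\delta>0$ such that $L^*(K^{\rm proj},\delta)\ge c_\delta(d/\log d)^{1/4}$. Two-stage schemes need constant at least $c_\delta\sqrt d/\log^2d$.*

*Remark 1.* For two-stage schemes, Theorems 2 and 4 determine the price up to logarithms at every fixed error. For unrestricted schemes at fixed error, we prove only that the exponent of $d$ lies in $[1/4,1/2]$.

*Remark 2.* Theorem 2 is an existence result, and we do not claim that its features are efficiently computable. The lower bounds hold without computational restrictions.

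## 4 Consequences for Classification and Privacy

We first place the model of [5] in this picture.

**Proposition 2.** *If $\sigma$ is Lipschitz and $\sigma\ge\sigma_{\min}>0$, then $K_x=\mathcal N(x,\sigma^2(x)I_d)$ satisfies*
$$L^*(K,\delta)\le\sigma_{\min}^{-1}\sqrt{1+d\,\mathrm{Lip}(\sigma)^2/\delta^2}.$$

The constant in [5] is $\sigma_{\min}^{-1}(1+2\,\mathrm{Lip}(\sigma)R(p_{\min}))$, and their ratio satisfies $R(p_{\min})\ge R(1/2)\sim\sqrt{d/2}$. At fixed error, their model is thus a Gaussian scheme with a constant of the same order.

Next, a smoothed classifier whose scores sum to one is itself a kernel on its classes. A polynomial gap requires very many classes.

**Proposition 3.** *If $K$ is strongly $1$-Lipschitz with $n\ge2$ outcomes, then $L^*(K,\delta)\le C\log(n/\delta)$ for all $\delta\in(0,1)$, in every dimension.*

Theorem 3 shows that a factor of order $\sqrt{\log n/\log\log n}$ is sometimes necessary. The separation therefore matters for large output spaces and for the noise itself. It does not imply better certified accuracy on a ten-class benchmark.

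Finally, consider datasets in $\{\pm1\}^N$. An algorithm is $\mu$-GDP if (1) holds for datasets differing in one record, with $\mu$ in place of $L|x-x'|$. A Gaussian composition has parameter $\lambda$ if (2) holds for such pairs with right side $\lambda^2$.

**Proposition 4.** *For large $N$, there is a $\mu$-GDP algorithm, with $\mu=\Theta(N^{-3}/\sqrt{\log N})$, such that every Gaussian composition reproducing it to error $N^{-3}/4$ has*
$$\lambda\ge c\,\mu\sqrt{\log N/\log\log N}.$$

## 5 Conclusions and future work

The strong Lipschitz property does not force a smoothing method to be Gaussian. Every kernel with this property can be converted to Gaussian smoothing at inverse-polynomial error, but the conversion costs $\Theta(\sqrt{d/\log d})$ in the worst case.

The main remaining question is whether the exponent is also $1/2$ for unrestricted schemes at constant error. It would also be useful to learn whether kernels such as $K^{\rm proj}$ can be trained to advantage on tasks with large output spaces. We have not run experiments.

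## References

[1] M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.

[2] J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

[3] H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.

[4] R. Zhai et al. MACER: Attack-free and scalable robust training via maximizing certified radius. *ICLR*, 2020.

[5] F. Bergstrom, B. Sager, and B. G. Anderson. Certifiably robust input-dependent randomized smoothing via Lipschitz standard deviation networks.

[6] P. Súkeník, A. Kuvshinov, and S. Günnemann. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.

[7] C. Sun, Y. Mao, and M. Vechev. Dual randomized smoothing: Beyond global noise variance. *ICLR*, 2026.

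[8] S. Lyu, S. Shaikh, F. Shpilevskiy, E. Shelhamer, and M. Lécuyer. Adaptive randomized smoothing: Certified adversarial robustness for multi-step defences. *NeurIPS*, 2024.

[9] J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.

[10] A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. Preprint, 2022.

[11] A. Koskela, M. Tobaben, and A. Honkela. Individual privacy accounting with Gaussian differential privacy. *ICLR*, 2023.

[12] T. Steinke. Open problem: Selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.

[13] E. Leeman and P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. Preprint, 2025.

[14] R. van Handel. On the subgaussian comparison theorem. Preprint, 2025.

[15] V. Feldman and K. Talwar. Lossless compression of efficient private local randomizers. *ICML*, 2021.

[16] J. Blocki, A. Blum, A. Datta, and O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.

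[17] D. Azagra, E. Le Gruyer, and C. Mudarra. Kirszbraun's theorem via an explicit formula. *Canad. Math. Bull.*, 2021.

[18] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

[19] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[20] E. Carlen and P. Krée. $L^p$ estimates on iterated stochastic integrals. *Ann. Probab.*, 1991.

## A Proofs

We repeatedly use the following consequence of the chain rule for relative entropy and Pinsker's inequality. Suppose that two Gaussian query procedures have the same seed distribution, and that their query means differ by a vector of norm at most $r$ along every transcript. Then
$$\text{their transcripts are within total variation distance }r/2.\tag{3}$$

**Proof of Lemma 1.** Let $t=r(1+r+|x-y|+s)$ and $A=\{\log(k_x/k_{x'})>t\}$. We may assume that $K_x(A)>0$. Also $K_x(A)<1$, since $K_{x'}(A)\le e^{-t}<1$. Write $K_x(A)=\Phi(-z)$. By (1),
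$$\Phi(-z-r)\le K_{x'}(A)\le e^{-t}\Phi(-z).$$
Since $\phi(v)/\Phi(-v)\le1+v_+$, taking logarithms gives $t\le r(1+(z+r)_+)$. Hence $z\ge|x-y|+s$. Applying (1) again gives $K_y(A)\le\Phi(-z+|x-y|)\le\Phi(-s)$. ∎

**Proof of Lemma 2.** Fix a transcript and a unit vector $u$. By (2), $\sum_t(\partial_uF_t)^2\le L^2$ almost everywhere. Gaussian integration by parts gives $H_tu=\sigma^{-1}\mathbb E[G\,\partial_uF_t(x+\sigma G)]$. The coordinates of $G$ are orthonormal in $L^2$, so Bessel's inequality yields
$$\sum_t|H_tu|^2\le v:=L^2/\sigma^2.$$

The matrices $H_t$ are symmetric and predictable, and $\mathbb Ee^{\lambda Z_tH}=e^{\lambda^2H^2/2}$ for every fixed symmetric $H$. By Lieb's concavity theorem, as used in [18], the process
$$\operatorname{tr}\exp\sum_{t'\le t}\Big(\lambda Z_{t'}H_{t'}-\tfrac{\lambda^2}2H_{t'}^2\Big)$$
is a supermartingale for every real $\lambda$. Therefore $\mathbb P(\|\sum_tZ_tH_t\|>s)\le2d\,e^{-s^2/2v}$. Integrating this tail bounds the second moment by $2v(1+\log2d)=\kappa_d^2v$. ∎

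**Proof of Lemma 3.** Let $W_t=\exp\sum_{t'\le t}(D_{t'}Z_{t'}-D_{t'}^2/2)$, whose final value is $W_x$. We have $W_x^2\le e^{r^2}\exp\sum_t(2D_tZ_t-2D_t^2)$, and the last exponential has mean one. This proves the first claim.

The increments of the martingale $W_t-1-\sum_{t'\le t}D_{t'}Z_{t'}$ have conditional second moments
$$(W_{t-1}-1)^2D_t^2+W_{t-1}^2\big(e^{D_t^2}-1-D_t^2\big).$$
Summing and applying Doob's maximal inequality bounds its second moment by
$$4r^2(e^{r^2}-1)+4e^{r^2}(e^{r^2}-1-r^2)\le6r^4e^{2r^2}.\qquad∎$$

**Proof of Theorem 2.** Set
$$\rho=\tfrac1{32}\sqrt{\log d/\beta},\qquad m=\lceil\sqrt d\,\rceil,\qquad\varepsilon=d^{-\beta-2},\qquad\Gamma=(\varepsilon/\sqrt d)\,\mathbb Z^d.$$

*The scheme.* In the first round, query $4\sqrt d\,x/\rho$. Rescale the answer, and round it to a nearest point $y\in\Gamma$. Using the seed, draw $\omega_1,\dots,\omega_m$ independently from $K_y$.

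On the finite set $S=\{z\in\Gamma:|z-y|\le\rho\}$, define
$$\Lambda(z)=\Big(\log\frac{k_z(\omega_j)}{k_y(\omega_j)}\Big)_{j\le m},$$
and let
$$S_0=\big\{z\in S:|\Lambda(z)-\Lambda(z')|\le28\sqrt d\,|z-z'|\text{ for all }z'\in S\big\}.$$
By Kirszbraun's theorem, $\Lambda|_{S_0}$ has a $28\sqrt d$-Lipschitz extension $\widetilde\Lambda\colon\mathbb R^d\to\mathbb R^m$. The explicit formula of [17] makes this choice measurable. If $S_0$ is empty, take $\widetilde\Lambda=0$.

In the second round, query
$$F_j(x)=\Phi^{-1}\Big(d^{-1/4}\min\big\{e^{\widetilde\Lambda_j(x)},d^{1/8}\big\}\Big),\qquad j\le m.$$
Output $\omega_j$ for the first $j$ whose answer is positive, and output $\omega_1$ if there is none.

*Its constant.* If $e^s=\Phi(-z)\le d^{-1/8}$, then $z\ge\frac13\sqrt{\log d}$ for large $d$, and
$$\frac{d}{ds}\Phi^{-1}(e^s)=\frac{\Phi(-z)}{\phi(z)}\le\frac1z.$$
The second round therefore has constant $84\sqrt{d/\log d}$. The first has constant $128\sqrt{\beta d/\log d}$. Adding squares gives $L\le160\sqrt{\beta d/\log d}$.

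*Reduction to the lattice.* By (1) and (3), moving $x$ to a nearest point of $\Gamma$ changes the error by at most $(L+1)\varepsilon$. We may thus assume that $x\in\Gamma$. Except with probability $e^{-d/2}$, the first-round noise has norm at most $2\sqrt d$, and then $x\in S$. Condition on such a value of $y$.

*The extension is correct at $x$.* Let $z,z'\in S$ be distinct. Lemma 1, applied in both directions, shows that $|\Lambda_j(z)-\Lambda_j(z')|/|z-z'|$ is stochastically dominated by $1+3\rho+|G_j|$. The coordinates are independent, and $(2+3\rho)\sqrt m\le\sqrt d$ for large $d$. Gaussian concentration then gives
$$\mathbb P\big(|\Lambda(z)-\Lambda(z')|>2s|z-z'|\big)\le e^{-s^2/2}\qquad\text{for }s\ge\sqrt d.\tag{4}$$

Fix $R>0$ and let $T=\{z\in S:|z-x|\le R\}$. Put $T_0=\{x\}$. For $i\ge1$, let $T_i$ be a maximal $2^{-i}R$-separated subset of $T$. Its size is at most $(1+2^{i+1})^d\le e^{2id}$, and $T_i=T$ for large $i$.

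Link each point of $T_i$ to a point of $T_{i-1}$ within distance $2^{1-i}R$. Apply (4) to these links with $s=\sqrt{6id}$. Except with probability $\sum_ie^{-id}\le2e^{-d}$, we obtain
$$\max_{z\in T}|\Lambda(z)-\Lambda(x)|\le\sum_{i\ge1}2^{2-i}R\sqrt{6id}\le14R\sqrt d.$$
Take a union bound over the $O(\beta\log d)$ powers of two $R$ in $[\varepsilon/\sqrt d,\,4\rho]$. It shows that $x\in S_0$, and hence $\widetilde\Lambda(x)=\Lambda(x)$, except with probability $O(\beta e^{-d}\log d)$.

*Rejection sampling.* Up to this error, we may analyze the procedure that uses $\Lambda(x)$ in place of $\widetilde\Lambda(x)$. It accepts each candidate $\omega$ independently with probability $d^{-1/4}\min\{k_x(\omega)/k_y(\omega),d^{1/8}\}$.

Since $\rho(1+\rho+2\sqrt{\beta\log d})\le\frac18\log d$, Lemma 1 gives
$$K_x(k_x>d^{1/8}k_y)\le\Phi(-2\sqrt{\beta\log d})\le d^{-2\beta}.$$
Thus each trial succeeds with probability at least $d^{-1/4}/2$, and all trials fail with probability at most $\exp(-d^{1/4}/2)$. Given a success, the output has density proportional to $\min\{k_x,d^{1/8}k_y\}$, which is within $d^{-2\beta}$ of $K_x$. All the errors sum to at most $d^{-\beta}$ for large $d$. ∎

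**Proof of Proposition 1.** Property (1) is preserved by post-processing, so we may replace $K^{\rm proj}$ by the law of $(\theta,\theta^\top x+\xi)$. For both kernels, $\theta$ is then uniform under every $K_x$, and the natural densities satisfy
$$|\log k_{x+v}-\log k_x|\le|\theta^\top v|.$$
Fix an event $A$ and a unit vector $u$. The function $p(s)=K_{x+su}(A)$ is Lipschitz. Almost everywhere, $|p'|\le\mathbb E[|\theta^\top u|\mathbf 1_A]$, with the expectation taken under $K_{x+su}$. Passing to the complement if needed, assume that $p\le1/2$.

Let $G$ be independent of the output and put $\zeta=\sum_iu_i\theta_i|G_i|$. This variable is standard normal, and its conditional mean given the output is $\sqrt{2/\pi}\,\theta^\top u$. Therefore
$$|p'|\le\sqrt{\pi/2}\;\mathbb E[|\zeta|\mathbf 1_A]\le\sqrt{2\pi}\,I(p/2)\le3I(p).$$
Since $(\Phi^{-1})'=1/I$, integration gives (1) with $L=3$. ∎

**Proof of Theorem 3.** Suppose that a scheme with constant $L$ reproduces $K^{\rm ReLU}$ to error $1/d$. Increasing $L$ if necessary, assume that $L\ge1$. Set $\eta=1/(81L^2)$ and $\sigma=\eta/\sqrt d$, and use the random input $\sigma G$. For an output $(\theta,b)$, define
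$$u=\theta/\sqrt d,\qquad\tau=b\,\big((u^\top G)^2-1\big).$$
Let $\mathbb E_K$ and $\mathbb E_Q$ denote expectations when the output comes from the kernel and from the scheme, respectively. Let $\zeta\sim\mathcal N(0,1)$.

*The kernel.* Here $\theta$ is independent of $G$. Gaussian integration by parts gives
$$\mathbb E_K\tau=\mathbb E[\psi(\eta\zeta)(\zeta^2-1)]=\tfrac\eta2\,\mathbb E\big[|\zeta|\mathbf 1_{|\zeta|<1/\eta}\big]\ge\eta/3.\tag{5}$$

*The scheme.* Let $\mathbb E_0$ denote expectation when the scheme runs on input $0$ and $G$ is independent of the transcript. Then $\mathbb E_Q\tau=\mathbb E_0[\tau W_{\sigma G}]$. Under $\mathbb E_0$, conditionally on the transcript, $\tau$ has the law of $\pm(\zeta^2-1)$. It thus has mean zero and second moment $2$.

Apply Lemma 3 for each value of $G$, with $r^2=L^2\eta^2|G|^2/d$. Since $L\eta\le1/4$, Jensen's inequality gives
$$\mathbb E[6r^4e^{2r^2}]\le6L^4\eta^4\,\mathbb E[\zeta^4e^{\zeta^2/8}]\le37L^4\eta^4,\qquad\mathbb E_0W_{\sigma G}^2\le4.$$
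By Cauchy–Schwarz, the remainder in Lemma 3 contributes at most $9L^2\eta^2=\eta/9$ to $\mathbb E_Q\tau$.

For the linear term, use $\mathbb E_G[(GG^\top-I_d)F_t(\sigma G)]=\sigma^2H_t(0)$. Lemma 2 then yields
$$\mathbb E_Q\tau\le\sigma^2\,\mathbb E_0\Big\|\sum_tZ_tH_t(0)\Big\|+\frac\eta9\le\frac{\eta L\kappa_d}{\sqrt d}+\frac\eta9.\tag{6}$$

*Comparison.* Truncate $\tau$ to the event $|\tau|\le B:=8\log d$. The truncated expectations differ by at most $2B/d$. The $L^2$ norm of $(\zeta^2-1)\mathbf 1_{|\zeta^2-1|>B}$ is at most $Ce^{-B/8}=C/d$. This bounds the discarded part under $\mathbb E_K$. By Cauchy–Schwarz against $W_{\sigma G}$, twice this bounds the discarded part under $\mathbb E_Q$. Combining with (5) and (6),
$$\frac{2\eta}9\le\frac{\eta L\kappa_d}{\sqrt d}+\frac{C\log d}{d}.$$
Hence either $L\ge\sqrt d/(9\kappa_d)$, or $1/(729L^2)\le C\log d/d$. In both cases $L\ge c\sqrt{d/\log d}$. For large $d$ this exceeds $1$, so the initial increase of $L$ did not occur. ∎

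**Proof of Theorem 4.** Put $\sigma=2\varepsilon/(L\sqrt d)$, and replace each feature $F_t(x)$ by $\mathbb E_GF_t(x+\sigma G)$. This preserves (2). The vector of features moves by at most $L\sigma\sqrt d$, so by (3) all probabilities change by at most $\varepsilon$. From now on, $F_t$ denotes the smoothed feature and $H_t$ its Hessian.

Draw the input $X$ from $\mathcal N(0,L^{-2}I_d)$. Given the transcript, its density is
$$\pi_h(x)\propto\exp\Big(-\tfrac12L^2|x|^2-\tfrac12\sum_t(Y_t-F_t(x))^2\Big).$$
Let $u=u(h)$ be the unit normal of $\Pi$. The posterior density of $u^\top X$ is at most half its total variation, and hence at most $\frac12\int|\partial_u\pi_h|$. Therefore
$$\mathbb P(\operatorname{dist}(X,\Pi)\le w)\le w\sqrt J,\qquad J:=\mathbb E\big(\partial_u\log\pi_h(X)\big)^2.$$
For fixed $h$, the density has Gaussian decay, and the derivatives of its logarithm grow polynomially. We may thus integrate by parts to get
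$$J=-\mathbb E\,\partial_u^2\log\pi_h(X)\le2L^2+|\Xi|,\qquad\Xi:=\mathbb E\sum_tZ_t\,u^\top H_t(X)u.\tag{7}$$
Lemma 2, applied conditionally on $X$, gives $|\Xi|\le\kappa_dL^2\sqrt d/(2\varepsilon)$. This proves the general bound.

*Two-stage schemes.* Affine queries are unchanged by smoothing and have zero Hessian. Given the seed and their answers, $X$ is Gaussian with precision between $L^2I_d$ and $2L^2I_d$. Condition also on an auxiliary linear Gaussian observation that makes the precision exactly $2L^2I_d$. Translate and rescale so that $X$ is standard Gaussian. This divides $\Xi$ by $2L^2$.

The last round is now $F(X)+Z$, where $F$ is $1$-Lipschitz and has been smoothed at scale $\sigma'=\sqrt2L\sigma<1$. Write $uu^\top=\Theta(F(X)+Z)$, so that $\|\Theta\|_*=1$. Define
$$a_k(x)=\mathbb E[Z_k\Theta(F(x)+Z)],\qquad T_k=\nabla^2F_k,\qquad\langle a,T\rangle=\sum_k\operatorname{tr}(a_kT_k).$$
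We must bound $|\mathbb E\langle a(X),T(X)\rangle|$.

Let $N(a)=(\mathbb E\|\sum_kG_ka_k\|_*^2)^{1/2}$. We have $\langle a,T\rangle=\mathbb E\operatorname{tr}\big(\sum_kG_ka_k\sum_lG_lT_l\big)$. The matrix bound in the proof of Lemma 2 therefore gives
$$|\langle a,T\rangle|\le\kappa_d\,N(a)\,\Big\|\sum_kT_k^2\Big\|^{1/2}.\tag{8}$$

We use Pisier's estimate [19, Chapter 2]: for every $q$-dimensional normed space $E$, the map $f\mapsto\sum_kZ_k\,\mathbb E[Z_kf]$ on $E$-valued $L^2$ functions of a Gaussian vector has norm at most $C\log(1+q)$. For the nuclear norm, call this bound $B_d\le C\log d$. Then $N(a(x))\le B_d$ for every $x$.

Next, differentiation gives
$$\partial_va_k=\sum_lb_{kl}\,\partial_vF_l,\qquad b_{kl}=\mathbb E[(Z_kZ_l-\mathbf 1_{k=l})\Theta(F(x)+Z)].$$
Write $Z=(Z'+Z'')/\sqrt2$ with independent standard Gaussian vectors. Then $b_{kl}=2\,\mathbb E[Z'_kZ''_l\Theta]$. Applying Pisier's estimate in $Z'$ and then in $Z''$ gives
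$$\Big(\mathbb E\Big\|\sum_{k,l}Z'_kZ''_lb_{kl}\Big\|_*^2\Big)^{1/2}\le2B_d^2.$$
If $V$ is standard Gaussian in $\mathbb R^d$, then $\partial_VF(x)$ is Gaussian with covariance at most the identity. Jensen's inequality gives $\mathbb E_VN(\partial_Va(x))\le2B_d^2$ for every $x$.

Let $P_sf(x)=\mathbb Ef(e^{-s}x+\sqrt{1-e^{-2s}}\,G)$. Along the rotation $X\cos\alpha+G\sin\alpha$, position and velocity are independent standard Gaussian vectors. Integrating up to $\alpha=\arccos e^{-s}\le\sqrt{2s}$ yields
$$\mathbb E\,N\big((a-P_sa)(X)\big)\le2B_d^2\sqrt{2s}.\tag{9}$$
Lemma 2 gives, at every point,
$$\Big\|\sum_kT_k^2\Big\|\le\frac1{\sigma'^2},\qquad\Big\|\sum_k(P_sT_k)^2\Big\|\le\frac1{1-e^{-2s}}.\tag{10}$$

Set $s_i=2^i\sigma'^2$, and let $i_0=O(\log(d/\varepsilon))$ be the first index with $s_{i_0}\ge1$. The semigroup $P_s$ is self-adjoint, so
$$\mathbb E\langle a,T\rangle=\mathbb E\langle a-P_{2s_0}a,T\rangle+\sum_{i<i_0}\mathbb E\langle a-P_{2s_i}a,P_{2s_i}T\rangle+\mathbb E\langle a,P_{2s_{i_0}}T\rangle.$$
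By (8)–(10), each term is at most $C\kappa_d\log^2d$ in absolute value. Thus $|\Xi|\le CL^2\log^4(d/\varepsilon)$, and (7) gives the two-stage bound.

*Application to $K^{\rm proj}$.* Take $\varepsilon=(1-\delta)/4$ and $w=\log(1/\varepsilon)/\sqrt d$. A scheme within $\delta$ of $K^{\rm proj}$ yields a hyperplane within distance $w$ with probability at least $1-\varepsilon-\delta=3\varepsilon$, for every input. Both lower bounds on $L$ follow. ∎

**Proof of Proposition 2.** Let $\nu=\delta\sigma_{\min}/\sqrt d$. Query $\sigma(x)/\nu$, and use the answer to form $\widehat\sigma=\max\{\sigma_{\min},\sigma(x)+\nu Z_1\}$. Then query $x/\widehat\sigma$ and multiply the answer by $\widehat\sigma$. This scheme has the stated constant.

The Fisher information of $\mathcal N(x,\sigma^2I_d)$ in $\log\sigma$ is $2d$. The error is therefore at most
$$\tfrac12\sqrt{2d}\;\mathbb E|\log(\widehat\sigma/\sigma(x))|\le\sqrt{d/2}\;\nu/\sigma_{\min}\le\delta.\qquad∎$$

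**Proof of Proposition 3.** For a set $A$ of outcomes, let $q_x(A)=(K_x(A)+\delta\,\#A/n)/(1+\delta)$. This distribution is within $\delta$ of $K_x$. By (1), $|\nabla K_x(A)|\le I(K_x(A))$ almost everywhere. Since $I(p)\le Cp\sqrt{\log(2/p)}$, the function $\log q_x(A)$ is $C\sqrt{\log(n/\delta)}$-Lipschitz for every nonempty $A$.

Descend a balanced binary tree on the outcomes. At a node with children $A$ and $A'$, query $\Phi^{-1}(q_x(A)/q_x(A\cup A'))$, and move to $A$ if the answer is positive. This samples exactly from $q_x$.

The map $s\mapsto\Phi^{-1}(1/(1+e^{-s}))$ has derivative $p(1-p)/I(p)\le2$, where $p=1/(1+e^{-s})$. Each query is this map applied to $\log q_x(A)-\log q_x(A')$, so it is $C\sqrt{\log(n/\delta)}$-Lipschitz. There are at most $\lceil\log_2n\rceil$ queries, and adding squares gives the claim. ∎

**Proof of Proposition 4.** Let $k=\lceil\sqrt{\log N}\,\rceil$, $m=N-k$, and $\eta=N^{-3}$. Write a dataset as $x=(z,y)\in\{\pm1\}^k\times\{\pm1\}^m$, and let $\bar z$ be the average of $z$. The algorithm outputs $(j,b)\in\{1,\dots,m\}\times\{\pm1\}$ with probability
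$$\frac{1+b\,\eta\,y_j\bar z}{2m}.$$

Extend this formula to $[-1,1]^N$. If an event has probability $p$, and $q=\min\{p,1-p\}$, then
$$|\partial_{z_i}p|\le2\eta q/k,\qquad|\partial_{y_j}p|\le2\eta\min\{q,1/m\}.$$
The function $I$ is increasing on $[0,1/2]$ and satisfies $I(q)\ge cq\sqrt{\log(1/q)}$ there. Both derivatives are therefore at most $C(\eta/k)I(p)$. So the algorithm is $\mu$-GDP with $\mu=C\eta/k$.

Consider a composition with parameter $\lambda$ and error $\eta/4$. If $\lambda>\eta$ we are done, so assume that $\lambda\le\eta$. Draw $y$ uniformly, and let $z=(s,\dots,s)$ for an independent uniform sign $s$. The statistic $b\,y_js$ has mean $\eta$ under the algorithm, and hence mean at least $\eta/2$ under the composition.

For a fixed transcript, let $a_{jt}=\mathbb E_{y,s}[y_jsF_t]$. Put $M_j=\sum_ta_{jt}Z_t$ and $v_j=\sum_ta_{jt}^2$. Lemma 3, applied at any base dataset with $r=N\lambda$, gives
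$$\eta/2\le\mathbb E\max_j|M_j|+CN^2\lambda^2.$$
Flipping $y_j$ shows that $v_j\le\lambda^2/4$. Flipping $s$ changes $k$ records, so Bessel's inequality gives $\sum_jv_j\le k^2\lambda^2/4$.

Each $M_j$ can be realized as a Brownian stochastic integral with quadratic variation $v_j$. The Burkholder–Davis–Gundy inequality in the form of [20] gives $\mathbb E|M_j|^\ell\le(2\sqrt\ell)^\ell\,\mathbb Ev_j^{\ell/2}$ for $\ell\ge2$. Summing over $j$ and taking $\ell=2+\log k$, we find
$$\mathbb E\max_j|M_j|\le\sqrt\ell\,\lambda\,k^{2/\ell}\le C\lambda\sqrt{\log k}.$$
Since $N^2\lambda^2\le\eta/N$, it follows that $\lambda\ge c\eta/\sqrt{\log k}\ge c\mu k/\sqrt{\log k}$, as claimed. ∎
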